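# Optimal Client Sampling under User-Level Local Privacy: An Exponential Gain in the Privacy Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

When clients do not trust the server, both their messages and their decisions to speak must be private. We determine how accurately $n$ such clients can train a smooth non-convex model with $d$ parameters under the usual second-moment bound on gradient dissimilarity. For every total budget $1\le\varepsilon\le d$, we give a user-level $\varepsilon$-locally private algorithm with

$$
\mathbb E\|\nabla F(\hat w)\|^2=O\left(\Big(\frac d{n\varepsilon}\Big)^{2/3}+\Big(\frac d{ne^{\varepsilon}}\Big)^{1/2}\right).
$$

The bound has no error floor and no logarithmic factors, and the term that decays slowly in $n$ decays exponentially in $\varepsilon$. The algorithm samples clients privately by gradient norm and refreshes each range of norms at its own frequency. When $d$ is at least logarithmic in $n$, we prove a matching lower bound for all fully interactive protocols. Both results extend to higher moments.

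**Keywords:** local differential privacy, federated learning, client sampling, minimax rates

## 1 Introduction

Federated gradient methods query a sample of clients in each round. A few clients may hold much larger gradients than the rest, which suggests sampling by gradient norm [2, 3]. Under local differential privacy (LDP) the norms are themselves secret, so it is unclear how much this can help.

Mulay [1] proposed such a method, LOCKS, and analyzed it with uniform sampling probabilities. After $T=d^2\log^2T$ rounds, the main theorem of [1] bounds the expected squared gradient norm by

$$
O\big(\Delta/\sqrt T+\sigma_L^2+c_\nu^2+\sigma_0^2+\sigma_G^2/d\big).
$$

The last four terms come from local sampling, clipping, privacy noise and dissimilarity. None decreases with the number of clients. The benefit of norm-based sampling was observed there only in experiments.

Other work gives bounds that vanish with $n$. For bounded gradients, private versions [5, 6] of SPIDER [4] give order $(d\log(1/\delta)/(n\varepsilon^2))^{2/3}$ in the local model. Without bounded gradients, error-feedback methods give $\tilde O((d/(n\varepsilon^2))^{1/2})$ [7–9]. They need no global dissimilarity bound, but depend on the worst client at initialization. A further gain in [10] uses amplification by subsampling, which is unavailable when the server sees who participates. All these bounds are polynomial in $\varepsilon$. The lower bounds known to us come from convex instances [5, 6, 11].

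In this work we find the optimal dependence on $n$, $d$ and $\varepsilon$ under the smoothness and dissimilarity assumptions of [1], without its clipping assumption. With the constants in those assumptions fixed, reaching gradient norm $\alpha$ takes

$$
n=\Theta\Big(\frac d{\varepsilon\alpha^3}+\frac d{e^\varepsilon\alpha^4}\Big)
$$

clients (Theorems 1 and 3). In particular, once $e^\varepsilon/\varepsilon^{4/3}\ge(n/d)^{1/3}$, a second moment already gives the exponent $2/3$ associated with bounded gradients.

Several ingredients have precedents in estimation. Heavy-tailed means for $\varepsilon\le1$ were studied in [12], and bounded means for large $\varepsilon$ in [13, 14]. A factor $e^{-\varepsilon}$ appears in frequency estimation [15]. Our randomizer combines selection among shared random vectors [16] with a privacy blanket [17], and our optimizer builds on [4]. The lower bound borrows hidden paths from [18, 19], chains of estimation problems from [20, 21], and coordinate-flipping arguments from [14, 22].

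## 2 Motivation

Suppose the mean squared gradient norm is $1$. An $\alpha^2$ fraction of the clients may then hold gradients of norm $1/\alpha$, and together they shift the mean by $\alpha$. A clipping radius of order $1/\alpha$ is needed to see them. If every client adds noise at that scale, most of the noise comes from clients whose gradients are small.

We therefore split each gradient into dyadic shells of norm. A client with nothing in the queried shell stays silent, except for an occasional decoy message. Privacy requires decoys only at rate about $e^{-\varepsilon}$, and this produces the exponential gain.

Outer shells remain expensive to estimate. By smoothness, however, a gradient needs many steps to change by a large amount. Outer shells can therefore be refreshed rarely and inner shells often.

## 3 Preliminaries

Vector norms are Euclidean. From here on, $\lesssim$, $\asymp$ and $O(\cdot)$ hide only absolute constants.

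### 3.1 Differential Privacy

A protocol runs for a bounded number of steps. In each step, the server or a client designated by the transcript posts a message. Its law depends on the transcript so far and, for a client, on that client's data. Messages lie in standard Borel spaces, and silence counts as a message. The output $\hat w$ is the server's last message. Clients may speak repeatedly and compute without restriction.

**Definition 1 (User-level LDP).** A protocol is $(\varepsilon,\delta)$-LDP if its transcript laws $P,P'$ satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$ and all inputs differing in one client's entire dataset. If $\delta=0$, it is $\varepsilon$-LDP.

Privacy is required on all inputs with $L$-smooth losses, whether or not the other assumptions below hold.

### 3.2 Federated Optimization

Client $i$ has an empirical loss $f_i:\mathbb R^d\to\mathbb R$. The objective is $F=\frac1n\sum_if_i$, with infimum $F_*$. A queried client computes $\nabla f_i$ by a full pass over its data, so no local variance $\sigma_L^2$ arises.

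#### 3.2.1 Assumptions

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz, and $F(w_0)-F_*\le\Delta$.

**Assumption 2 (Dissimilarity, as in [1]).** For all $w$,
$$\tfrac1n\textstyle\sum_i\|\nabla f_i(w)\|^2\le(A^2+1)\|\nabla F(w)\|^2+\sigma_G^2 .$$

**Assumption 3 (Optional higher moment).** For some finite $p>2$ and all $w$, $\frac1n\sum_i\|\nabla f_i(w)\|^p\le\sigma_G^p$.

We set $p=2$ under Assumption 2, and $A=0$ under Assumption 3. Define

$$
G^2=\sigma_G^2+2(A^2+1)L\Delta,\qquad
\rho_p=\Big(\frac d{n\varepsilon}\Big)^{2/3}+\Big(\frac d{ne^\varepsilon}\Big)^{\frac{2p-2}{3p-2}} .
$$

Since $\|\nabla F\|^2\le2L(F-F_*)$, either assumption gives

$$
\frac1n\sum_i\|\nabla f_i(w)\|^p\le G^pU(w),\qquad U(w):=\max\Big\{1,\frac{F(w)-F_*}\Delta\Big\}.\tag{1}
$$

## 4 Preliminary Work

We first define the sampler. Let $1\le\varepsilon_0\le d$, $\theta\in[e^{-\varepsilon_0},1]$ and $k=\lfloor2\theta e^{\varepsilon_0}\rfloor\ge2$. The server posts independent vectors $\xi_1,\dots,\xi_k\sim\mathcal N(0,I_d)$. A client holding $h$ with $\|h\|\le1$ does exactly one of the following.

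- With probability $\theta/2$, it sends a uniform index in $[k]$.
- With probability $\frac18\mathbf 1[h\ne0]$, it draws $u\in\{\pm h/\|h\|\}$ with mean $h$ and sends $\arg\max_l\langle\xi_l,u\rangle$.
- Otherwise it stays silent.

The *report* is $Y=8\xi_l/\mu_k$ if index $l$ arrives, and $Y=0$ otherwise. Here $\mu_k\asymp\sqrt{\log k}$ is the expected maximum of $k$ standard normals.

**Lemma 1.** The sampler is $\varepsilon_0$-LDP, $\mathbb EY=h$, and
$$\mathbb E\|Y\|^2\lesssim d\,(\theta+\mathbf 1[h\ne0])/\log k .$$

**Proof:** Given the posted vectors, each index has probability in $[\frac\theta{2k},\frac\theta{2k}+\frac18]$. The ratio of the endpoints is at most $1+e^{\varepsilon_0}/2\le e^{\varepsilon_0}$. For silence, the ratio is at most $4/3$.

A decoy vector has mean $0$ and second moment $d$. Given $u$, the maximizing vector has mean $\mu_ku$, and its component orthogonal to $u$ is standard Gaussian. Its second moment is thus $d-1+O(\log k)=O(d)$. Weighting the cases proves the claims. ∎

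We now fix the parameters of Algorithm 1 (Section 6). For a large absolute constant $C_0$, let $\Lambda\ge2$ be the largest integer with

$$
n\ge C_0d\big(\Lambda^3/\varepsilon+\Lambda^{3+1/(p-1)}e^{-\varepsilon}\big).\tag{2}
$$

Set
$$
\alpha=\frac G\Lambda,\quad T=\Lambda^2,\quad \eta=\frac\Delta{G\Lambda},\quad H=\lceil\log_2\Lambda\rceil,\quad J=\Big\lceil\frac{\log_2\Lambda}{p-1}\Big\rceil\le H .
$$
Then $L\eta\le\alpha/2$ and $\eta T\alpha=\Delta$. The algorithm takes $T$ steps of length at most $\eta$.

Each client owns $\kappa=\max\{1,\lfloor\varepsilon/H\rfloor\}$ *tickets*. A ticket permits one use of the sampler with budget $\varepsilon_0=\varepsilon/\kappa$, and $1\le\varepsilon_0\le\min\{2H,d\}$. The $\kappa n$ tickets are used in uniformly random order.

For $0\le j\le J$, set
$$
\begin{gathered}
R_j=2^jG,\qquad m_j=2^j\Lambda,\qquad q_j=\min\{1,2^{-p(j-1)}\},\qquad\theta_j=\max\{q_j,e^{-\varepsilon_0}\},\\
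k_j=\lfloor2\theta_je^{\varepsilon_0}\rfloor,\qquad a_j=2^{-j/2}+2^{-(J-j)/2},\qquad b_j=\Big\lceil\frac{m_jd\,\theta_j}{a_j\log k_j}\Big\rceil .
\end{gathered}
$$

Let $\mathrm{clip}_R$ denote projection onto the ball of radius $R$. The *shells* are $\psi_0=\mathrm{clip}_{R_0}$ and $\psi_j=\mathrm{clip}_{R_j}-\mathrm{clip}_{R_{j-1}}$. They sum to $\mathrm{clip}_{R_J}$. Each $\psi_j$ is $2$-Lipschitz and bounded by $R_j$. For $j\ge1$, it vanishes on the ball of radius $R_{j-1}$.

The *query* for shell $j$ in round $t$ is a function $h$ of the client, with a scale $B$:

$$
\begin{aligned}
&\text{refresh, if }m_j\mid t: &&B=R_j, &&h(i)=\psi_j(\nabla f_i(w_t))/B;\\
&\text{difference, otherwise:} &&B=\alpha, &&h(i)=\big[\psi_j(\nabla f_i(w_t))-\psi_j(\nabla f_i(w_{t-1}))\big]/B .
\end{aligned}\tag{3}
$$

In both cases $\|h(i)\|\le1$. The query uses $Bb_j/\alpha$ tickets with $\theta=\theta_j$. Its *answer* is $B$ times the average report.

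**Lemma 2.** At most half of the tickets are used, and $\kappa n\ge C_0d\Lambda^3/(2H)$.

**Proof:** If $q_j\ge e^{-\varepsilon_0/2}$, then $\log k_j\ge\varepsilon_0/2$. Otherwise $q_j\le q_j^{0.9}e^{-\varepsilon_0/20}$. In both cases,
$$\theta_j/\log k_j\lesssim q_j^{0.9}/\varepsilon_0+e^{-\varepsilon_0}.$$
Shell $j$ uses at most $(2T+m_j)b_j\le4Tb_j$ tickets. Since $q_j\le4^{1-j}$ and $\varepsilon_0\le d$, the total is at most a constant times
$$
T(J+1)+d\Lambda^3\sum_j\Big(\frac{2^{1.5j}2^{-1.8j}}{\varepsilon_0}+\frac{2^j2^{(J-j)/2}}{e^{\varepsilon_0}}\Big)\lesssim d\Lambda^3\Big(\frac1{\varepsilon_0}+\frac{2^J}{e^{\varepsilon_0}}\Big).
$$
If $\kappa=1$, compare with (2), using $2^J\le2\Lambda^{1/(p-1)}$. If $\kappa\ge2$, then $\varepsilon_0\ge H$, so $2^Je^{-\varepsilon_0}\le(2/e)^{\varepsilon_0}\lesssim1/\varepsilon_0$. Condition (2) gives $\kappa n\ge C_0d\Lambda^3/\varepsilon_0$, which finishes this case and proves the second claim. ∎

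The iterates depend on which tickets have been used, so the unused tickets need not be representative. We control this uniformly.

Let $\mathcal H$ contain all functions of the form (3) whose points lie within $T\eta$ of $w_0$ and within $\eta$ of each other. Let $r(h)^2=\frac1n\sum_i\|h(i)\|^2$. Let $D_k(h)$ be the average of $h$ over the tickets left after $k$ draws, minus its average over all clients.

**Lemma 3.** Put $\zeta=(\Lambda H)^{-2}$. There is a random variable $Z\ge0$ with $\mathbb EZ^4\lesssim1$ such that
$$\|D_k(h)\|\le Z\big(r(h)\sqrt\zeta+\zeta\big)\qquad\text{for all }h\in\mathcal H,\ k\le\kappa n/2 .$$

**Proof:** Fix $h$ and a unit vector $e$. Then $\langle e,D_k(h)\rangle$ is a martingale in $k$. By [25, Theorem 4], the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Doob's inequality and Bernstein's exponential moment bound therefore give, with probability at least $1-e^{-x}$,
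$$
\max_{k\le\kappa n/2}\langle e,D_k(h)\rangle\lesssim r(h)\sqrt{\frac x{\kappa n}}+\frac x{\kappa n}.
$$
Moving the points that define $h$ by $\zeta\eta$ changes every $h(i)$ by at most $2\zeta$. So $\mathcal H$ has a uniform $2\zeta$-net of size $e^{O(dH)}$.

Take a union bound over this net and a $\frac12$-net of the sphere, with $x=Cy\,dH$ for a large constant $C$ and any $y\ge1$. Lemma 2 gives $dH/(\kappa n)\lesssim H^2/\Lambda^3\lesssim\zeta$. Passing from the net to $\mathcal H$ costs $O(y\zeta)$. Thus the smallest valid $Z$ is $O(y)$ with probability at least $1-e^{-y}$. ∎

## 5 Main Theorems

**Theorem 1 (Convergence).** Let $1\le\varepsilon\le d$. Under Assumptions 1 and 2, Algorithm 1 satisfies
$$
\mathbb E\|\nabla F(\hat w)\|^2\lesssim G^2\left[\Big(\frac d{n\varepsilon}\Big)^{2/3}+\Big(\frac d{ne^\varepsilon}\Big)^{1/2}\right].
$$
Under Assumptions 1 and 3, the bound is $O(G^2\rho_p)$. In either case it uses $O(1/\rho_p)$ rounds.

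**Proof:** If (2) has no solution, then $\rho_p\gtrsim1$, and the output $w_0$ satisfies $\|\nabla F(w_0)\|^2\le G^2$. Otherwise maximality gives $\Lambda^{-2}\asymp\rho_p$. It then suffices to prove a bound of $O(\alpha^2)$.

Call a query *live* in round $t$ if it is its shell's latest refresh or a later difference. The gradient estimate $v_t$ is the sum of the live answers. The live scales of shell $j$ sum to at most $2R_j=2m_j\alpha$.

Put $U_t=\max_{s\le t}U(w_s)$. By (1) and Markov's inequality, a live query of shell $j$ is nonzero on at most a $2q_jU_t$ fraction of the clients. By Lemma 2, its fraction among unused tickets is at most $4q_jU_t$.

Reveal the tickets and their reports one at a time. By Lemma 1, the conditional mean of the next report is the average of $h$ over the unused tickets. Write
$$e_t:=v_t-\nabla F(w_t)=A_1+A_2+A_3 .$$
Here $A_1$ collects the reports minus their conditional means, $A_2$ collects the deviations $D_k(h)$, and $A_3$ is the bias from clipping at $R_J$.

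The term $A_1$ is a sum of martingale differences with deterministic weights. Lemma 1 gives
$$
\mathbb E\|A_1\|^2\lesssim\sum_j\sum_{\text{live}}\frac{B^2}{Bb_j/\alpha}\cdot\frac{d\theta_j}{\log k_j}\,\mathbb EU_t\le2\alpha^2\,\mathbb EU_t\sum_ja_j\lesssim\alpha^2\,\mathbb EU_t .
$$
For $A_2$, Lemma 3 and $r(h)^2\le2q_jU_t$ give
$$
\|A_2\|\le\sum_j2R_jZ\big(\sqrt{2q_jU_t\zeta}+\zeta\big)\lesssim ZG\big(H\sqrt{U_t\zeta}+\Lambda\zeta\big)\lesssim\alpha(Z^2+U_t).
$$
For $A_3$, use $\|x-\mathrm{clip}_Rx\|\le\|x\|^p/R^{p-1}$ and (1) to get $\|A_3\|\le\alpha U_t$. Since $U_t\ge1$, the three bounds imply
$$
\|e_t\|_{L^2}\le C\alpha\|U_t\|_{L^2}\tag{4}
$$
for an absolute constant $C$.

Smoothness and the normalized update give
$$
F(w_{t+1})\le F(w_t)-\eta\|v_t\|+\eta\|e_t\|+\eta\alpha/4 .\tag{5}
$$
Summing and using $\eta T\alpha=\Delta$, we get $U_t\le2+\frac1{T\alpha}\sum_{s<t}\|e_s\|$. With (4), induction yields $\|U_t\|_{L^2}\le2(1+C/T)^t\le2e^C$. Hence $\mathbb E\|e_t\|^2\lesssim\alpha^2$ for all $t<T$.

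Summing (5) also gives $\frac1T\sum_t\|v_t\|\le2\alpha+\frac1T\sum_t\|e_t\|$. The output index $\hat t$ is uniform among the $\lceil T/2\rceil$ indices with the smallest $\|v_t\|$. Therefore
$$
\|v_{\hat t}\|\le\frac2T\sum_t\|v_t\|,\qquad\mathbb E\|e_{\hat t}\|^2\le\frac2T\sum_t\mathbb E\|e_t\|^2 .
$$
Both $v_{\hat t}$ and $e_{\hat t}$ have second moment $O(\alpha^2)$, and $\nabla F(\hat w)=v_{\hat t}-e_{\hat t}$. ∎

**Theorem 2 (Privacy).** Algorithm 1 is $\varepsilon$-LDP.

**Proof:** The server's random choices are independent of the data. Each client runs the sampler at most $\kappa$ times. By Lemma 1, each run contributes a factor of at most $e^{\varepsilon_0}$ to the likelihood ratio of a transcript, and $\kappa\varepsilon_0=\varepsilon$. ∎

For $\varepsilon<1$, use the parameters for $n\varepsilon^2$ clients and budget $1$. In the sampler, replace $1/8$ by $\varepsilon/16$ and $8$ by $16/\varepsilon$. The proof of Lemma 1 then gives $\varepsilon$-LDP with $O(\varepsilon^{-2})$ times the second moment. Multiplying each $b_j$ by $\lceil\varepsilon^{-2}\rceil$ gives Theorem 1 with $(n,\varepsilon)$ replaced by $(n\varepsilon^2,1)$.

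**Theorem 3 (Optimality).** There is an absolute constant $C$ with the following property. Let $n\ge C$, $d\ge C\log n$, $1\le\varepsilon\le d$, $\delta\le1/(2000n)$ and $2\le p<\infty$. For every $(\varepsilon,\delta)$-LDP protocol, there is an input on which
$$
\mathbb E\|\nabla F(\hat w)\|^2\gtrsim\min\{L\Delta,\sigma_G^2\}\,\min\{1,\rho_p\}.
$$
This input satisfies Assumption 1, Assumption 2 for every $A$, and Assumption 3 if $p>2$.

We construct an objective whose stationary points reveal the last of $K$ secret keys. Clients hold the keys among decoys. A $\vartheta$ fraction of them also hold pointers between consecutive keys, with bias $\beta$. Lemmas 4–7 assume the hypotheses of Theorem 3 and

$$
\begin{gathered}
K\ge3,\quad\beta\le10^{-3},\quad\vartheta\le\tfrac12,\quad n\ge C_1K^2,\quad n\vartheta\beta^2\ge C_1\sqrt K,\\
n\beta^2\vartheta\log(1+\vartheta e^\varepsilon)\le c_1dK .
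\end{gathered}\tag{6}
$$

The absolute constants $C_1$ (large) and $c_1$ (small) are fixed before $C$. Notation introduced below is local to the lower bound.

**The objective.** Let $D=\lfloor(d-1)/4\rfloor$ and $V=\{\pm D^{-1/2}\}^D$. By Hoeffding's inequality, a uniform element of $V$ is at distance less than $1$ from a given element with probability at most $e^{-D/8}$. Fix keys $u_0,u_1,u_{K+1}\in V$, and draw $u_2,\dots,u_K$ independently and uniformly from $V$.

A point of $\mathbb R^d$ consists of a scalar $t$ and four blocks in $\mathbb R^D$, with leftover coordinates ignored. Write $x_s$ for block $s\bmod4$.

Fix a smooth nondecreasing $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$
\begin{gathered}
g(t)=2\int_{-\infty}^tS,\qquad\chi_s(t)=S(2-|t-s|),\\
\omega_1(t)=1-S(t-1),\qquad\omega_s(t)=S(t-s+1)-S(t-s)\quad(s\ge2),\\
b(y)=S(2-6\|y\|),\qquad\bar b(y)=S(3-6\|y\|),\qquad k(x;z)=1+\frac{1+\langle z,x\rangle}{\sqrt{1+\|x\|^2}} .
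\end{gathered}
$$
For a large absolute constant $M$, let
$$
\begin{aligned}
\Psi_0&=M(g(t)-t)+\sum_{r=1}^4g(\|x_r\|-1)-S(2-t)\,k(x_1;u_1),\\
\phi_s[v,z^-,z^+]&=-Mg(t)\omega_s(t)\,b(x_s-v)-\chi_s(t)\,\bar b(x_s-v)\sum_\pm k(x_{s\pm1};z^\pm),\\
\Psi_u&=\Psi_0+\sum_{s=1}^K\phi_s[u_s,u_{s-1},u_{s+1}].
\end{aligned}
$$

The following facts are immediate from the formulas.

- The gradient and Hessian of $\Psi_0$ have norm $O(1)$, and $\Psi_0(0)-\inf\Psi_0=O(1)$.
- The function $\phi_s$ is affine in $(z^-,z^+)$ and vanishes unless $\|x_s-v\|<1/2$.
- The value, gradient and Hessian of $\phi_s$ are $O(K+\|z^-\|+\|z^+\|)$.
- At any $t$, at most four indices $s$ contribute.

**Lemma 4.** If $\|x_K-u_K\|\ge1/3$, then $\|\nabla\Psi_u\|\ge1/100$.

**Proof:** Let $h=\sum_s\omega_s(t)b(x_s-u_s)$. The terms containing $k$ contribute $O(1)$ to $\partial_t\Psi_u$, independently of $M$. For large $M$ we thus have
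$$
\big|\partial_t\Psi_u+M-Mg'(t)(1-h)+Mg(t)\partial_th\big|\le M-1 .\tag{7}
$$

Suppose $|t-r|\le1$, or $r=1$ and $t\le1$. Every key appearing at time $t$ has index within $3$ of $r$. So the block $x_r$ enters only through $g(\|x_r\|-1)$ and through $b(x_r-u_r)$, $\bar b(x_r-u_r)$ and $k(x_r;u_r)$. The last three have nonpositive coefficients, since $k(\cdot\,;u)\ge0$ for unit $u$.

For unit $u$, direct differentiation gives
$$
\langle\nabla k(x;u),x-u\rangle=-\frac{\|x-u\|^2+\|x\|^2-\langle u,x\rangle^2}{(1+\|x\|^2)^{3/2}}\le-\frac{\|x-u\|^2}{(1+\|x\|^2)^{3/2}} .
$$
The derivative of $g(\|x\|-1)$ along the unit vector in direction $x-u$ is nonnegative, and is at least $2/3$ when $\|x\|\ge2$. Hence every term of $\Psi_u$ is nondecreasing as $x_r$ moves away from $u_r$.

Call such an index $r$ *pulled* if $\|x_r-u_r\|>1/6$ and $k(x_r;u_r)$ has coefficient at most $-1$. In that case $\|\nabla\Psi_u\|\ge\min\{2/3,\,5^{-3/2}/6\}>1/100$. There are three ranges of $t$.

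*Range $t\le1$.* Either index $1$ is pulled, or $h=1$ and $\partial_th=0$. In the latter case, (7) gives $\partial_t\Psi_u\le-1$.

*Range $s\le t\le s+1$, with $1\le s<K$.* Only $\omega_s$ and $\omega_{s+1}$ are active, and they sum to $1$. Consider the distances $\|x_s-u_s\|$ and $\|x_{s+1}-u_{s+1}\|$.

- If both are at most $1/6$, then $h=1$ and $\partial_th=0$, so $\partial_t\Psi_u\le-1$.
- If both are at least $1/3$, then $h=\partial_th=0$ and $g'=2$, so $\partial_t\Psi_u\ge1$.
- Otherwise one distance is below $1/3$ and the other exceeds $1/6$. The first index has $\chi\bar b=1$, so the second is pulled.

*Range $t\ge K$.* The hypothesis gives $h=\partial_th=0$, so $\partial_t\Psi_u\ge1$. ∎

**The clients.** Let $N=\lceil e^{D/20}\rceil$. A datum $X$ is either $\varnothing$ or a table marked *light* or *heavy*. A table has $K$ rows of $N$ records $(v,z^-,z^+)\in V^3$. We call $v$ the location and $z^\pm$ the pointers.

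For a table whose locations within each row are pairwise at distance at least $1$, put
$$
\Psi_X=\Psi_0+2\sum_s\sum_{(v,z^-,z^+)\in\text{row }s}\phi_s[v,\iota z^-,\iota z^+],\qquad\iota=\frac{\mathbf 1[\text{heavy}]}{2\vartheta\beta}.
$$
For every other datum, put $\Psi_X=\Psi_0$. At most four records contribute at any point. So the gradient and Hessian of $\Psi_X$ are $O(K)$ unless $X$ is heavy, and are always $O(\Xi)$, where $\Xi=K+1/(\vartheta\beta)$.

For suitable absolute constants $C_2$ and $c_2$, the client's loss is
$$
f_X(w)=\alpha R\,\Psi_X\Big(\frac{w-w_0}R\Big),\qquad R=\frac{C_2\alpha\Xi}L,\qquad
\alpha^2=c_2\min\Big\{\frac{L\Delta}{K\Xi},\frac{\sigma_G^2}{(K+\vartheta^{1/p}\Xi)^2}\Big\}.\tag{8}
$$
Every $f_X$ is $L$-smooth. Let $\hat x_K$ denote the block $x_K$ of $(\hat w-w_0)/R$.

For $a\in V$, let $\mu_a$ be the product law on $V$ with mean $\beta a$. Given the keys, clients draw independently from the following law $\mathcal D_u$.

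- The datum is $\varnothing$, light or heavy with probabilities $\frac12$, $\frac12-\vartheta$ and $\vartheta$.
- In row $s$, one uniformly chosen record is *planted* and has location $u_s$.
- In a heavy table, the planted pointers of row $s$ have laws $\mu_{u_{s-1}}$ and $\mu_{u_{s+1}}$.
- All other entries are uniform. Given the type, these choices are independent.

**Lemma 5.** With probability at least $0.999$, the input satisfies the assumptions listed in Theorem 3, and every $\hat w$ with $\|\hat x_K-u_K\|\ge1/3$ has $\|\nabla F(\hat w)\|\ge\alpha/200$.

**Proof:** Fix a small absolute constant $c$. We require three events.

1. For each $s$, the key $u_s$ and all clients' unplanted locations in row $s$ are pairwise at distance at least $1$. This fails with probability at most $K(nN+1)^2e^{-D/8}\lesssim n^3e^{-D/40}$.
2. The number of tables is within $cn/K$ of $n/2$, and at most $2n\vartheta$ tables are heavy. By Chebyshev's inequality, this fails with probability $O(K^2/n+1/(n\vartheta))$.
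3. For each $s$ and sign, the planted pointers $z^\pm$ of the heavy tables, summed and divided by $n\vartheta\beta$, are within $c$ of $u_{s\pm1}$.

For the third event, independent centered vectors satisfy $\mathbb E\|\sum Y_i\|^4\le\sum\mathbb E\|Y_i\|^4+3(\sum\mathbb E\|Y_i\|^2)^2$. This bounds the failure probability by $O(K/(n\vartheta\beta^2)^2)$. By (6), the three failure probabilities sum to at most $0.001$.

On these events, at most four unplanted records in the whole input contribute at any point. Thus $\frac1n\sum_i\Psi_{X_i}-\Psi_u$ and its gradient are uniformly $O(c+\Xi/n)$, which is at most $1/200$. Lemma 4 gives the gradient claim. Moreover,
$$
F(w_0)-F_*\lesssim\alpha RK,\qquad\Big(\frac1n\sum_i\|\nabla f_i\|^p\Big)^{1/p}\lesssim\alpha(K+\vartheta^{1/p}\Xi).
$$
For small $c_2$, these are at most $\Delta$ and $\sigma_G$, respectively. ∎

**The protocol.** Put $\gamma=10^{-3}$. The next reduction uses nearly unbiased bits as in [23], and removes $\delta$ in the spirit of [24].

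**Lemma 6.** On our finite data domain, any $(\varepsilon,\delta)$-LDP protocol can be replaced by a data-independent mixture of protocols of the following form. On each input, the output law changes by at most $0.002$ in total variation (TV).

- The server is deterministic, and each client message is a bit whose conditional probability is within $\gamma/5$ of $1/2$.
- Each partial transcript $\pi$ has probability $P_\varnothing(\pi)\prod_ir_i(\pi,X_i)$, where $r_i(\pi,\varnothing)=1$ and $r_i\le e^{\varepsilon+2}$.

**Proof:** At a client's step, take the densities of its finitely many possible message laws with respect to their average. They form a bounded vector-valued function of the message. Partition its range into finitely many small cells. The client sends only the cell, and the server draws the message from the average law conditioned on that cell. The TV error is at most the side length of a cell.

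Next, send each bit of the cell's label as many independent copies, each flipped with probability $\frac12-\frac\gamma5$, and decode by majority. The resulting transcript is arbitrarily close in TV to a post-processing of the original one. It is therefore $(\varepsilon,\delta')$-LDP with $\delta'$ arbitrarily close to $\delta$.

Let $r_i(\pi,X)$ be the product of the conditional probabilities of client $i$'s bits under $X$, divided by the same product under $\varnothing$. This gives the product formula. Once $r_i$ exceeds $e^{\varepsilon+1}$, let the client continue as if it held $\varnothing$. The ratio then freezes below $e^{\varepsilon+2}$.

Fix an input, and let $q$ be the probability that client $i$ crosses this threshold in the unmodified protocol. Replacing $X_i$ by $\varnothing$ gives the same set of transcripts probability at most $e^{-\varepsilon-1}q$. Privacy yields $q\le q/e+\delta'$, so $q\le2\delta'$. The modification thus costs at most $2n\delta'$ in TV. Finally, condition on the server's randomness. ∎

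**Lemma 7.** For a protocol of the form in Lemma 6, $\Pr[\|\hat x_K-u_K\|\ge1/3]\ge0.006$.

**Proof:** For a data law $\mathcal D$, put $\ell_i(\mathcal D)=\mathbb E_{X\sim\mathcal D}\,r_i(\pi,X)$. If all clients draw from $\mathcal D$, then $\pi$ has probability $P_\varnothing(\pi)\prod_i\ell_i(\mathcal D)$. Every law to which we apply $\ell_i$ gives $\varnothing$ mass $1/2$, so $\ell_i\ge1/2$.

Write $a^j$ for $a\in V$ with coordinate $j$ flipped. Obtain $\mathcal D_u^{s,j}$ from $\mathcal D_u$ by drawing the heavy planted pointer $z^+$ of row $s$ from $\mu_{u_{s+1}^j}$. Let $P_u$ and $P_u^{s,j}$ be the corresponding transcript laws.

*Step 1: some pointer is poorly learned.* Let $\xi_{s,j}=\pm1$ record whether that pointer agrees with $u_{s+1}$ in coordinate $j$. In a heavy table, these signs are independent with mean $\beta$. Flipping one bias multiplies the density by $1-2\beta(\xi_{s,j}-\beta)/(1-\beta^2)$.

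Given a full transcript under $P_u$, let $m_i$ be the posterior probability that client $i$ is heavy. Let $\nu_i$ be its posterior conditioned on being heavy, including the planted positions. Then
$$
y_{i,s,j}:=\frac{\ell_i(\mathcal D_u^{s,j})}{\ell_i(\mathcal D_u)}-1=-\frac{2\beta m_i}{1-\beta^2}\,\mathbb E_{\nu_i}[\xi_{s,j}-\beta].
$$
The density of $\nu_i$ with respect to the heavy prior is at most $2\vartheta e^{\varepsilon+2}/m_i$. Relative entropy is superadditive over independent coordinates. With Pinsker's inequality, this gives
$$
\sum_{s,j}y_{i,s,j}^2\lesssim\beta^2m_i^2\log\frac{2\vartheta e^{\varepsilon+2}}{m_i}\lesssim\beta^2m_i\log(1+\vartheta e^\varepsilon).
$$
The last step uses $m\log(1+x/m)\le\log(1+x)$ for $m\le1$.

Under $P_u$ we have $\mathbb Em_i=\vartheta$. Also $\mathbb Ey_{i,s,j}=0$, since $1+y_{i,s,j}$ is the likelihood ratio for changing only client $i$'s law. As $|y_{i,s,j}|\le1/2$, the inequality $-\log(1+y)\le-y+y^2$ gives
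$$
\sum_{s,j}\mathrm{KL}(P_u\|P_u^{s,j})\lesssim n\beta^2\vartheta\log(1+\vartheta e^\varepsilon)\le c_1dK .
$$
For small $c_1$, Pinsker's inequality yields an index $1\le s\le K-2$ such that, for uniform $j\in[D]$,
$$
\mathbb E_{u,j}\,\mathrm{TV}(P_u,P_u^{s,j})\le\gamma^2/2 .\tag{9}
$$
Fix this $s$.

*Step 2: later rows are hidden.* Condition on $u_0,\dots,u_s$. Let $\mathcal N_a$ be the data law with $u_{s+1}=a$ and all rows after $s$ replaced by uniform rows. Let $P_a^0$ be its transcript law, and put $Q=\mathbb E_aP_a^0$ for uniform $a$.

Let $W_i(\cdot\mid X)$ be the transcript law when client $i$ holds $X$ and the others draw from $\mathcal N_{a'}$, for a common fresh uniform $a'$. Then $W_i(\cdot\mid X)\le e^{\varepsilon+2}W_i(\cdot\mid\varnothing)$. This channel therefore carries mutual information at most $\varepsilon+2$ under any input law.

Write $a=u_{s+1}$. We claim that each of the pairs $(\mathcal D,\mathcal N)=(\mathcal D_u,\mathcal N_a)$ and $(\mathcal D_u^{s,j},\mathcal N_{a^j})$ satisfies
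$$
\mathbb E_u\,\mathrm{TV}\big(W_i(\cdot\mid\mathcal D),W_i(\cdot\mid\mathcal N)\big)\le Ke^{3\beta D}\sqrt{(\varepsilon+2)/N}.\tag{10}
$$

To prove this, pass from $\mathcal N$ to $\mathcal D$ by planting rows $r=s+1,\dots,K$ in order. At stage $r$, fix $u_0,\dots,u_{r-1}$ and the table's type. The other rows depend on the remaining keys only through the planted forward pointer $z$ of row $r-1$.

Given $z$, the $N$ records of a uniform row $r$ are independent. Their mutual informations with the transcript thus sum to at most $\varepsilon+2$. By Pinsker's inequality, fixing a uniformly chosen record to a uniform value changes the transcript law by at most $\sqrt{(\varepsilon+2)/N}$ in expected TV.

Planting fixes a uniformly chosen record to $(u_r,z^-,z^+)$. Here $u_r$ is uniform. Given the keys, $(z,z^-,z^+)$ has density at most $(1+\beta)^{3D}$ with respect to the uniform law. Convexity of TV and summation over $r$ prove (10).

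*Step 3: stop once the key becomes likely.* Put $f(\pi,a)=P_a^0(\pi)/Q(\pi)$ and $\lambda=e^{D/100}$. Consider the following experiment. Draw $u$ and $j$, and run the protocol under $P_a^0$, where $a=u_{s+1}$. Stop at the first prefix $\pi$ with $f(\pi,a)\ge\lambda$, which we call a *hit*, or else at the end.

One bit multiplies $f$ by at most $1+\gamma$, so $f(\pi,a)\le(1+\gamma)\lambda$. Any two laws $\mathcal N_{a'}$ are within a factor $e^{3\beta D}$ of each other. Hence $Q(\pi)\le e^{3\beta D}W_i(\pi\mid\mathcal N)$ for either pair in (10). Summing over stopped transcripts gives
$$
\sum_\pi P_a^0(\pi)\Big|\frac{\ell_i(\mathcal D)}{\ell_i(\mathcal N)}-1\Big|\le4\lambda e^{3\beta D}\,\mathrm{TV}\big(W_i(\cdot\mid\mathcal D),W_i(\cdot\mid\mathcal N)\big).
$$
By (10), the expected sum over all clients and both pairs is at most $8nK\sqrt{\varepsilon+2}\,e^{-0.009D}$. This is at most $\gamma^2$, because $K\le n$, $\varepsilon\le d$ and $d\ge C\log n$. Markov's inequality shows that the event
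$$
E_1:\qquad\frac{P_u(\pi)}{P_a^0(\pi)}\in[1-\gamma,e^\gamma]\quad\text{and}\quad\frac{P_u^{s,j}(\pi)}{P_{a^j}^0(\pi)}\in[1-\gamma,e^\gamma]
$$
has probability at least $1-\gamma$.

Let $E_2$ be the event $P_u^{s,j}(\pi)\ge(1-\gamma)P_u(\pi)$. We have $P_u(E_2^c)\le\mathrm{TV}(P_u,P_u^{s,j})/\gamma$, and $P_a^0\le2P_u$ on $E_1$. So (9) gives $\Pr[E_1\cap E_2]\ge1-2\gamma$. On this intersection,
$$
f(\pi,a^j)\ge(1-3\gamma)f(\pi,a).\tag{11}
$$

*Step 4: a small set cannot contain almost all its neighbors.* Put $\lambda'=(1-3\gamma)\lambda$ and $m=2^D/\lambda'$. For a full transcript, let $I$ be the set of $a\in V$ for which $f(\cdot,a)$ reaches $\lambda'$ on some prefix.

Under $Q$, each $f(\cdot,a)$ is a nonnegative martingale, and $\sum_af(\pi,a)=2^D$ at every prefix. By the maximal inequality, given any prefix, the expected number of keys at level $\lambda'$ or above then or later is at most $m$. Applying this at the start gives $\mathbb E_Q|I|\le m$. Applying it at each key's first crossing gives $\mathbb E_Q|I|^2\le2m^2$. Since $x\log_2x\le x\log_2m+x^2/m$,
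$$\mathbb E_Q\big[|I|\log_2|I|\big]\le m(\log_2m+2).$$

The edge-isoperimetric inequality [26] states that a subset $I$ of the cube contains at most $|I|\log_2|I|$ ordered pairs of neighbors. A hit together with (11) places both $a$ and $a^j$ in $I$. Changing measure to $Q$, we obtain, for large $D$,
$$
\Pr[\text{hit}\cap E_1\cap E_2]\le\frac{(1+\gamma)\lambda}{D2^D}\,m(\log_2m+2)\le\frac{1+\gamma}{1-3\gamma}\Big(1-\frac1{70}\Big)<0.99 .
$$

So with probability at least $0.008$, the event $E_1$ holds and the protocol finishes without a hit. Under $P_a^0$, the output is independent of $u_K$, because $K\ge s+2$. The keys at distance less than $1/3$ from $\hat x_K$ are at distance less than $1$ from each other. Hence $u_K$ is among them with probability at most $e^{-D/8}\le0.001$.

On $E_1$ we have $P_u(\pi)\ge(1-\gamma)P_a^0(\pi)$. The required probability is therefore at least $0.007(1-\gamma)>0.006$. ∎

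**Proof of Theorem 3:** By Lemmas 5–7, with probability at least $0.003$ the input satisfies the assumptions and $\|\nabla F(\hat w)\|\ge\alpha/200$. Some admissible input therefore has $\mathbb E\|\nabla F(\hat w)\|^2\gtrsim\alpha^2$. It remains to choose parameters satisfying (6). Put $\Gamma=\min\{L\Delta,\sigma_G^2\}$.

For the first term of $\rho_p$, take
$$\vartheta=\tfrac12,\qquad K=\max\big\{1000,\lceil(n\varepsilon/(c_1d))^{1/3}\rceil\big\},\qquad\beta=1/K .$$
The last condition of (6) holds by construction. The others hold for large $n$, since $K\lesssim n^{1/3}$. Here $\Xi=3K$, so (8) gives $\alpha^2\gtrsim\Gamma\min\{1,(d/(n\varepsilon))^{2/3}\}$.

For the second term, define $\tau$ by $\tau^{3-2/p}=d/(ne^\varepsilon)$. That term equals $\tau^{2-2/p}$. If $\tau>e^{-\varepsilon}$, then
$$\frac d{n\varepsilon}\ge\tau^{3-3/p}\,\frac{e^{\varepsilon/2}}\varepsilon\ge\tau^{3-3/p},$$
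so the first term dominates. Otherwise take
$$\vartheta=\tau,\qquad\beta=\min\{10^{-3},\sqrt{c_1}\},\qquad K=\lceil3\tau^{2/p-1}\rceil .$$
Then $dK/4\le n\vartheta^2e^\varepsilon\le dK$, which gives the last condition of (6). Since $\vartheta e^\varepsilon\le1$ and $K\le4/\vartheta$, we also get $n\vartheta\ge dK/4$ and $n\ge dK^2/16$. These give the other conditions, as $d$ is large. Finally $\Xi\lesssim1/\tau$, so (8) gives $\alpha^2\gtrsim\Gamma\tau^{2-2/p}$. ∎

## 6 Algorithms

The server keeps one running estimate per shell. It contacts clients in random order, and each contacted client decides privately whether to upload an index. Since $k_j\le2e^{2H}=O(\Lambda^3)$, the algorithm uses polynomially many arithmetic operations in $n$ and $d$, apart from gradient evaluations.

**Algorithm 1: Client sampling by norm shells**

**Input:** $n,d,\varepsilon,p,G,\Delta,w_0$.

1. If (2) has no solution, return $w_0$. Otherwise set the parameters of Section 4 and shuffle the $\kappa n$ tickets.
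2. For $t=0,\dots,T-1$:
   1. For each $j=0,\dots,J$, send query (3) to the owners of the next $Bb_j/\alpha$ tickets.
   2. For each ticket, run the sampler on its owner's $h(i)$, with parameters $(\varepsilon_0,\theta_j)$ and fresh randomness.
   3. Let $y_{t,j}$ be $B$ times the average report for shell $j$, counting silence as zero.
   4. Set $v_{t,j}=y_{t,j}$ on a refresh, and $v_{t,j}=v_{t-1,j}+y_{t,j}$ otherwise.
   5. Set $v_t=\sum_jv_{t,j}$ and $w_{t+1}=w_t-\eta v_t/\|v_t\|$, with $0/0=0$.
3. Return $\hat w=w_{\hat t}$, where $\hat t$ is uniform among the $\lceil T/2\rceil$ rounds with the smallest $\|v_t\|$.

## 7 Conclusions

Private sampling by gradient norm removes the error floor of [1] and makes the cost of large gradients exponentially small in the privacy budget. In the range of Theorem 3, no locally private protocol has a better dependence on $n$, $d$ and $\varepsilon$. Several questions remain.

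- Our bounds differ by the factor $G^2/\min\{L\Delta,\sigma_G^2\}$. We have not determined the optimal separate dependence on $L\Delta$, $\sigma_G$ and $A$.
- The lower bound needs $d\ge C\log n$, and we do not treat $\varepsilon>d$.
- The algorithm needs full local gradients and known bounds $G$ and $\Delta$.
- We have not optimized the constants or run experiments.
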